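\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\w}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Limits of Classical and Bayesian Learning in Stochastically Stable State Space Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we determine what can be learned about a state space stochastic differential equation ($SDE$) whose latent fluctuations die out. A signal that forgets its past, with fluctuations of order at most $t^{-\alpha}$ for some $\alpha>0$, is observed in white noise on the half line. We prove that two such models have equivalent laws if all their cumulant functions differ by square integrable kernels, and singular laws otherwise. No Gaussian, linear, stationary or Markov structure is needed. In smooth parametric families, under geometric conditions on the cumulants, maximum likelihood consistently estimates every continuous function of the parameter that any method can, and the estimator and the posterior are asymptotically normal with a normalization computed from the cumulants. As an application, a hidden Langevin equation with noise level $t^{-\alpha}$ reveals exactly the first $2\lfloor 1/(4\alpha)\rfloor$ Taylor coefficients of its drift at the equilibrium. We also treat random effects.
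\end{abstract}

\section{Introduction}

A state space model describes a time series by a latent process, which carries the dynamics, and an observed process, which reports on it with error. In continuous time both solve $SDE$s, and the likelihood is expressed through a nonlinear filter that is rarely available in closed form.

Large time theory for the maximum likelihood estimator ($MLE$) has mostly relied on ergodicity. See \cite{BRR} for discrete time, \cite{Chig} for finite Markov chains in white noise, and \cite{Kut,GG} for linear systems. Consistency for some nonlinear hidden diffusions is proved in \cite{NY,EN}, and local asymptotic normality for hidden switching diffusions in \cite{Cheng}. In these works information accumulates at a constant rate.

Maitra and Bhattacharya \cite{MB} proposed a different regime, in which the latent process is stochastically stable: $|X(t)|\le\xi\lambda(t)$ with $\lambda(t)\to0$. They assume that the tails of $\int\lambda^2$ vanish quickly and that the latent drift coefficient has zero gradient at the true parameter. Their limiting information matrix accordingly involves only the observation equation. They leave open parameters in the diffusion coefficients and genuinely random effects. Their setting also raises a more basic question. \emph{If the latent process is dying out, what can be learned about its dynamics, and do the $MLE$ and the posterior learn it?}

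We answer this question for signals that forget their past and fade at any polynomial rate. Our main result, Theorem \ref{th:dich}, says that two such models can be told apart without error exactly when the difference of some pair of their cumulant functions fails to be square integrable. Otherwise their laws are equivalent. The $L^2$ distance between the cumulants also governs the likelihood locally, and this yields the classical and Bayesian limit theorems.

For a concrete case, let
\[
dY(t)=X(t)\,dt+dW_Y(t),\qquad dX(t)=-b(X(t))\,dt+\sigma(1+t)^{-\alpha}dW_X(t),
\]
where $b$ is smooth and uniformly increasing, with $b(0)=0$. If $\alpha>1/4$, nothing about $(\sigma,b)$ can be estimated consistently. If $1/8<\alpha\le1/4$, the data determine $\sigma$, $b'(0)$ and $b''(0)$, and nothing else. Two further derivatives become visible at each of the values $\alpha=1/8,1/12,\ldots$.

Two lines of earlier work are closest to ours. The first concerns equivalence and singularity. Explicit criteria are known for product measures \cite{Kak}, Gaussian measures \cite{Fel,Haj,Shepp} and certain Markov measures \cite{AR}. For Gaussian signals, Theorem \ref{th:dich} reduces to the Feldman--H\'ajek condition on the mean and the covariance. The general predictable criteria \cite{KLS,LS} apply here too, but they involve the difference of two nonlinear filters, which is the unknown quantity.

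The second line concerns low signal-to-noise ratios. For independent samples from a latent variable model, the first moment that identifies the parameter governs the divergences, the Fisher information and the sample complexity \cite{BNR,KB,BBE1,BBE2}. A model with Markov dependent latent variables is treated in \cite{ABBE}. The idea of a hierarchy of moments comes from these works, where the signal strength is an external parameter, constant along the sample. We have a single nonstationary record, whose cumulants need have no scaling form and may all contribute. To our knowledge, no explicit necessary and sufficient criterion was available in this setting.

Our method does not use stability of the filter. We subtract the evolution equations of the conditional cumulants under two models, and stop when the likelihood ratio leaves a bounded range. Because the signal fades, the resulting infinite system can be closed after finitely many substitutions.

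Section \ref{sec:model} sets up the model, Section \ref{sec:overview} states the main results, and Section \ref{sec:ass} lists the assumptions. The likelihood ratio is approximated in Section \ref{sec:approx}. Sections \ref{sec:dich}--\ref{sec:normal} prove the dichotomy, consistency and asymptotic normality, in that order. Sections \ref{sec:lang} and \ref{sec:re} treat the Langevin equation and random effects, and Section \ref{sec:disc} discusses the scope of the results. Three lemmas are proved in the supplement.

\section{State space $SDE$}\label{sec:model}

\subsection{True and postulated models}

For $\theta\in\Theta$, consider
\begin{align}
dY(t)&=b_Y^\theta(X(t),t)\,dt+dW_Y(t),\qquad Y(0)=0;\label{eq:obs}\\
dX(t)&=b_X^\theta(X(t),t)\,dt+\sigma_X^\theta(X(t),t)\,dW_X(t).\label{eq:lat}
\end{align}
Here $Y$ is real, $X$ has any finite dimension, and the Wiener process $W_Y$ is independent of $X$. We call $S(t)=b_Y^\theta(X(t),t)$ the \emph{signal}. The general results do not use (\ref{eq:lat}), so $S$ may be any c\`adl\`ag process independent of $W_Y$.

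Let $P_\theta$ be the law of $Y$ on $C[0,\infty)$. Let $\F_{a,T}$ be generated by $Y(t)-Y(a)$, $a\le t\le T$, and put $\F_T=\F_{0,T}$. The likelihood $L_T(\theta)$ is the density of $P_\theta$ on $\F_T$ with respect to Wiener measure $\mathbb W$. The true value is $\theta_0$, and $R_T(\theta)=L_T(\theta)/L_T(\theta_0)$. When two models are compared, we write $P,P'$ for their laws and mark the quantities of the second by a prime.

We write $\w t=1+t$, and $\|\cdot\|_p$ for the $L^p$ norm under the first, or true, model. Constants $C$ may depend on the constants in the assumptions and on indices such as $k,p,q,M$. They do not depend on time variables.

\subsection{The cumulant distance}

For $s=(s_1,\ldots,s_k)$, let $\kappa_k(s)$ be the joint cumulant of $S(s_1),\ldots,S(s_k)$. Thus $\kappa_1$ is the mean and $\kappa_2$ the covariance. Let $\alpha$ be the decay exponent in (H1) below, and put
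\[
K=\max\{1,\lfloor 1/(2\alpha)\rfloor\},\qquad \Sigma_k(a,T)=\{a\le s_1\le\cdots\le s_k\le T\}.
\]
With $f_k=\kappa_k'-\kappa_k$, define
\begin{equation}\label{eq:D}
D_{a,T}^2=\sum_{k=1}^K\int_{\Sigma_k(a,T)}f_k(s)^2\,ds,\qquad D_T=D_{0,T}.
\end{equation}
We write $D_T(\theta,\theta')$ to display the parameters, and we allow $T=\infty$.

\section{A brief overview of the main asymptotic results}\label{sec:overview}

Assumption (H1) says that the signal fades, (H2) that it forgets its past, and (H3) that it is smooth in $\theta$. Assumptions (H4) and (H5) concern only the deterministic distance $D_T$.

\subsection{Equivalence and singularity}

\begin{theorem}\label{th:dich}
Let two signals satisfy (H1) and (H2). If
\begin{equation}\label{eq:crit}
\kappa_k'-\kappa_k\in L^2([0,\infty)^k)\quad\text{for every }k\ge1,
\end{equation}
then $P$ and $P'$ are equivalent. Otherwise they are mutually singular. Condition (\ref{eq:crit}) holds if and only if $D_\infty<\infty$.
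\end{theorem}

\noindent\textbf{Sketch of the proof.} On a late time window, the total variation distance is small if $D_{a,T}$ is small, and is bounded below if $D_{a,T}\ge1$. The first fact gives equivalence. The second, applied to many disjoint windows, gives singularity. The full proof is in Section \ref{sec:dich}.

\subsection{Consistency of the $MLE$ and of the posterior}

Under (H1)--(H3) the likelihood has a version continuous in $\theta$. We let $\hat\theta_T$ be any measurable maximizer.

\begin{theorem}\label{th:cons}
Assume (H1)--(H4). For every $\theta_0$, each moment of $D_T(\hat\theta_T,\theta_0)$ stays bounded as $T\to\infty$. For a continuous function $g$ from $\Theta$ to a Euclidean space, the following are equivalent.
\begin{itemize}
\item[(a)] Some estimator converges to $g(\theta)$ in $P_\theta$-probability for every $\theta$.
\item[(b)] $g(\theta)=g(\theta')$ whenever $D_\infty(\theta,\theta')<\infty$.
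\item[(c)] $g(\hat\theta_T)\to g(\theta)$ in $P_\theta$-probability for every $\theta$.
\item[(d)] For every prior $\pi$ and $\pi$-almost every $\theta$, the posterior law of $g$ converges weakly to the point mass at $g(\theta)$, $P_\theta$-almost surely.
\end{itemize}
\end{theorem}

\subsection{Asymptotic normality of the $MLE$ and of the posterior}

\begin{theorem}\label{th:normal}
Assume (H1)--(H3) and (H5), with normalizing matrices $A_T$. Under $P_{\theta_0}$, as $T\to\infty$, the following hold.
\begin{itemize}
\item[(i)] There are statistics $\xi_T\stackrel{\mathcal L}{\longrightarrow}N_d(0,I)$ such that, for every $u\in\R^d$,
\[
\log R_T(\theta_0+A_Tu)=u^\top\xi_T-\tfrac12|u|^2+o_P(1).
\]
\item[(ii)] $A_T^{-1}(\hat\theta_T-\theta_0)=\xi_T+o_P(1)$, and all moments of the left side converge to those of $N_d(0,I)$.
\item[(iii)] If the prior has a continuous density, positive at $\theta_0$, then the total variation distance between the posterior law of $A_T^{-1}(\theta-\hat\theta_T)$ and $N_d(0,I)$ tends to zero in probability.
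\end{itemize}
\end{theorem}

By (i) and (ii), the $MLE$ is efficient in the sense of H\'ajek's convolution theorem. The rates may differ between coordinates and may be arbitrarily slow.

\section{Regularity conditions}\label{sec:ass}

\subsection{Assumptions regarding stability of the signal}

In a parametric family, the constants in (H1)--(H3) are uniform in $\theta$.
\begin{itemize}
\item[(H1)] There are $\alpha>0$ and $B\ge0$ such that $|ES(t)|\le C\w t^B$ and, for every finite $p$,
\[
\|S(t)-ES(t)\|_p\le C_p\w t^{-\alpha}.
\]
\item[(H2)] For every $t\ge0$, the process $S$ can be coupled with a process $S^*$ of the same law, independent of $\{S(u):u\le t\}$, so that for all $q$ and all $s\ge t$,
\[
E|S(s)-S^*(s)|\le C_q\w{s-t}^{-q}.
\]
\end{itemize}
Assumption (H1) is stochastic stability in the sense of moments, and $\alpha$ need not be the best exponent. To verify (H2) for a latent $SDE$, one runs an independent copy up to time $t$ and couples it to $X$ afterwards. A contractive equation allows a synchronous coupling, and a uniformly ergodic one allows the two copies to meet.

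\subsection{Assumptions regarding the parametrization}

\begin{itemize}
\item[(H3)] $\Theta\subset\R^d$ is compact and convex. For every $T$ there is a probability space $(\Omega,Q)$ carrying processes $S_\theta$ and strictly positive probability densities $G_\theta$, such that under $G_\theta Q$ the process $S_\theta$ has the law of the signal on $[0,T]$. Almost surely, $G_\theta$ and $S_\theta$ are continuously differentiable in $\theta$, the latter in the supremum norm. Under $G_\theta Q$, for every finite $p$,
\[
\|\nabla_\theta\log G_\theta\|_p+\sup_{t\le T}\|\nabla_\theta S_\theta(t)\|_p\le C_p\w T^B .
\]
\end{itemize}
Taking $G_\theta$ to be a Girsanov density handles parameters in the latent drift. Taking $G_\theta=1$ and differentiating the solution handles parameters in both latent coefficients, provided the derivative obeys the stated bound.

\begin{itemize}
\item[(H4)] For each $\theta_0$ there are $C,N$ such that, for all large $T$ and all $0<\epsilon\le1\le r$, the set $\{\theta:D_T(\theta,\theta_0)\le r\}$ is covered by at most $C(r/\epsilon)^N$ sets of $D_T$-diameter at most $\epsilon$.
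\item[(H5)] $\theta_0$ is interior to $\Theta$, and there are invertible matrices $A_T\to0$ such that, with $\theta_u=\theta_0+A_Tu$:
\begin{itemize}
\item[(i)] $D_T(\theta_u,\theta_v)\to|u-v|$ for all $u,v\in\R^d$;
\item[(ii)] for some $C,N$, all large $T$ and all $\theta_u,\theta_v\in\Theta$,
\[
D_T(\theta_u,\theta_v)\le C(1+|u|+|v|)^N|u-v|,\qquad |u|\le C\w{D_T(\theta_u,\theta_0)}^N.
\]
\end{itemize}
\end{itemize}
Assumption (H4) does not require identifiability. It holds whenever $D_T(\theta,\theta')$ is uniformly comparable to $|\psi_T(\theta)-\psi_T(\theta')|$ for maps $\psi_T$ into a fixed Euclidean space. Also, (H5)(ii) implies (H4) at $\theta_0$. For smooth cumulants, (H5)(i) is a linearization condition, and the natural choice is $A_T=\mathcal I_T^{-1/2}$ with
\[
\mathcal I_T=\sum_{k=1}^K\frac1{k!}\int_{[0,T]^k}\nabla_\theta\kappa_k(s)\,\nabla_\theta\kappa_k(s)^\top ds\,\Big|_{\theta=\theta_0}.
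\]

\section{Asymptotic approximation of the likelihood ratio}\label{sec:approx}

In this section and the next, both signals satisfy (H1) and (H2). Since $(K+1)\alpha>1/2$, we can fix $\alpha_1\in[\alpha/2,\alpha)$ and $\eta>0$ with $(K+1)\alpha_1=\frac12+\eta$.

\subsection{Conditional cumulants}

Fix $0\le a<T<\infty$. For $t\ge a$, let $c_t(s)$ be the joint cumulant of $S(s_1),\ldots,S(s_k)$ under their conditional law given $\F_{a,t}$. Thus $c_a(s)=\kappa_k(s)$. Put
\[
m_t=c_t(t),\qquad \nu_t=Y(t)-Y(a)-\int_a^tm_u\,du.
\]
We use three standard facts of filtering theory \cite[Chapters 7 and 8]{LS}. First, $\nu$ is a Wiener process for $(\F_{a,t})$ under $P$. Second, on $\F_{a,t}$ the law $P$ is equivalent to $\mathbb W$, with density $\exp(\int_a^tm\,dY-\frac12\int_a^tm^2du)$. Third, if $F$ is a product of finitely many values of $S$, then
\begin{equation}\label{eq:FKK}
dE[F\mid\F_{a,t}]=\operatorname{Cov}(F,S(t)\mid\F_{a,t})\,d\nu_t .
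\end{equation}
With $\Delta(t)=m_t'-m_t$, the density of $P'$ with respect to $P$ on $\F_{a,t}$ is therefore
\begin{equation}\label{eq:LR}
R_t=\exp\Big(\int_a^t\Delta\,d\nu-\frac12\int_a^t\Delta^2du\Big).
\end{equation}

The next three lemmas are proved in the supplement. For $A\subseteq[k]=\{1,\ldots,k\}$, we write $s_A=(s_i)_{i\in A}$.

\begin{lemma}\label{lem:decay}
For $k\ge2$, all $p,q$, and $a\le t\le s_1\le\cdots\le s_k$,
\[
\|c_t(s)\|_p\le C\w{s_1}^{-k\alpha_1}\w{s_k-s_1}^{-q}.
\]
In particular this bounds $|\kappa_k(s)|$, and $\kappa_k\in L^2([0,\infty)^k)$ for $k>K$.
\end{lemma}

\begin{lemma}\label{lem:eq}
For fixed $s=(s_1,\ldots,s_k)$,
\[
dc_t(s)=c_t(t,s)\,d\nu_t-\frac12\sum_{\emptyset\ne A\subsetneq[k]}c_t(t,s_A)\,c_t(t,s_{A^c})\,dt .
\]
\end{lemma}

\begin{lemma}\label{lem:lip}
Assume also (H3), and let $a=0$, $P=P_\theta$, $P'=P_{\theta'}$. For each $k$ there is an exponent $B_k$ such that, for all $p\ge2$, $M>0$ and $t\le s_1\le\cdots\le s_k$,
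\[
\big\|(c_t'(s)-c_t(s))\,\I\{|\log R_t|\le M\}\big\|_p\le C\w{s_k}^{B_k}|\theta-\theta'| .
\]
In particular, $|f_k(s)|\le C\w{s_k}^{B_k}|\theta-\theta'|$.
\end{lemma}

Equations of the type in Lemma \ref{lem:eq} are classical in filtering, and they also underlie stochastic localization \cite{Eldan}. Lemma \ref{lem:lip} comes from Fisher's identity for the score, which is used for a similar polynomial bound in \cite{Cheng}.

\subsection{The difference of two filters}

For a random function $\phi$ on $\Sigma_k(a,T)$, and for $\beta\ge0$, $p\ge2$, put
\[
[\phi]_{\beta,p}^2=\int_{\Sigma_k(a,T)}\w{s_1}^{-2\beta}\|\phi(s)\|_p^2\,ds .
\]
If $\phi$ is defined on $\Sigma_{k+1}(a,T)$ and is adapted in its first argument, let
\[
(\mathcal M\phi)(s)=\int_a^{s_1}\phi(u,s)\,d\nu_u,\qquad s\in\Sigma_k(a,T).
\]
The Burkholder--Davis--Gundy and Minkowski inequalities give $\|\mathcal M\phi(s)\|_p^2\le C\int_a^{s_1}\|\phi(u,s)\|_p^2du$. Since $\w{s_1}^{-\beta}\le\w u^{-\beta}$ for $u\le s_1$, it follows that
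\begin{equation}\label{eq:M}
[\mathcal M\phi]_{\beta,p}\le C[\phi]_{\beta,p}.
\end{equation}
Define $\ell_{K+1}=0$, $\ell_k=f_k+\mathcal M\ell_{k+1}$ and $\ell=\ell_1$. Explicitly,
\[
\ell(t)=f_1(t)+\sum_{k=2}^K\int_{\Sigma_{k-1}(a,t)}f_k(s_1,\ldots,s_{k-1},t)\,d\nu_{s_1}\cdots d\nu_{s_{k-1}} .
\]
By It\^o's isometry and (\ref{eq:M}),
\begin{equation}\label{eq:ell}
[\ell]_{0,2}=D_{a,T},\qquad [\ell]_{0,p}\le CD_{a,T}.
\end{equation}
Finally, for $M>0$, put
\[
\tau=\inf\{t\ge a:|\log R_t|\ge M\},\qquad \Phi(\beta)=\sum_{k\le K}[f_k]_{\beta,2}.
\]
Note that $\Phi(\alpha)\le C\w a^{-\alpha}D_{a,T}$.

\begin{proposition}\label{prop:key}
There is $\gamma\in(0,1]$ such that, for all $p\ge2$ and $M>0$,
\[
\big[(\Delta-\ell)\,\I\{\cdot<\tau\}\big]_{0,p}\le C\{\Phi(\alpha)+\rho\},\qquad \rho=\w a^{-\gamma}.
\]
If (H3) holds and $a=0$, the same is true with $\rho=|\theta-\theta'|^\gamma$, uniformly in $\theta,\theta'$.
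\end{proposition}

\begin{proof}
\emph{Step 1: a linear system.} For $s\in\Sigma_k(a,T)$ put
\[
g_k(s)=\big(c'_{s_1}(s)-c_{s_1}(s)\big)\I\{s_1<\tau\},
\]
so that $g_1=\Delta\I\{\cdot<\tau\}$. Lemma \ref{lem:eq} holds for $c'$ with $d\nu'=d\nu-\Delta\,dt$, and it remains valid under $P$ because the laws are locally equivalent. Subtract the two equations and use
\[
x'y'-xy=(x'-x)\frac{y+y'}2+(y'-y)\frac{x+x'}2.
\]
On $\{s_1<\tau\}$ this gives
\begin{equation}\label{eq:sys}
g_k=f_k+\mathcal Mg_{k+1}-r_k,\qquad
r_k(s)=\sum_{A\subsetneq[k]}\int_a^{s_1}g_{|A|+1}(u,s_A)\,c^A_u(u,s_{A^c})\,du,
\end{equation}
where $c^\emptyset=c'$, and $c^A=(c+c')/2$ for $A\ne\emptyset$.

\emph{Step 2: the drift gains a power of time.} For an $\F_{a,u}$-measurable variable $Z$,
\begin{equation}\label{eq:change}
E\big[|Z|^p\I\{u<\tau\}\big]\le e^ME'|Z|^p .
\end{equation}
Hence, before $\tau$, Lemma \ref{lem:decay} bounds $c'$ as well as $c$ under $P$. The factor $c^A_u$ in (\ref{eq:sys}) has at least two arguments, and $2\alpha_1\ge\alpha$. Therefore
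\[
\big\|c_u^A(u,s_{A^c})\I\{u<\tau\}\big\|_{2p}\le C\w u^{-\alpha}w,\qquad w=\prod_{i\notin A}\w{s_i-u}^{-2}.
\]
Since $A^c$ is not empty, $\int_a^{s_1}w\,du\le1$. By the H\"older, Minkowski and Cauchy--Schwarz inequalities,
\[
\w{s_1}^{-2\beta}\|r_k(s)\|_p^2\le C\sum_{A\subsetneq[k]}\int_a^{s_1}w\,\w u^{-2\beta-2\alpha}\|g_{|A|+1}(u,s_A)\|_{2p}^2\,du .
\]
Integrate over $s$, starting with the variables $s_i\ge u$, $i\notin A$, in which $w$ has integral one. With $H(\beta,p)=\sum_{j\le K}[g_j]_{\beta,p}$, we obtain
\begin{equation}\label{eq:r}
[r_k]_{\beta,p}\le CH(\beta+\alpha,2p),\qquad k\le K.
\end{equation}

\emph{Step 3: finite iteration.} Apply (\ref{eq:M}) and (\ref{eq:r}) to (\ref{eq:sys}) for $k=K,K-1,\ldots,1$. This gives
\[
H(\beta,p)\le C\big\{\Phi(\beta)+[g_{K+1}]_{0,p}+H(\beta+\alpha,2p)\big\}.
\]
Fix an integer $n$ with $n\alpha\ge B+\frac12+\eta$, and put $p_*=2^np$. Using the last inequality $n-1$ times,
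\begin{equation}\label{eq:iter}
H(\alpha,2p)\le C\big\{\Phi(\alpha)+[g_{K+1}]_{0,p_*}+H(n\alpha,p_*)\big\}.
\end{equation}

\emph{Step 4: the terminal terms.} By (H1), Lemma \ref{lem:decay} and (\ref{eq:change}), each of the functions
\[
\|g_{K+1}(s)\|_{p_*},\qquad \w{s_1}^{-n\alpha}\|g_k(s)\|_{p_*}\quad(k\le K)
\]
is at most $C\w{s_1}^{-1/2-\eta}\w{\max s-s_1}^{-q}$, for every $q$. So the last two terms in (\ref{eq:iter}) are at most $C\w a^{-\eta}$.

Under (H3) with $a=0$, Lemma \ref{lem:lip} also bounds these functions by
\[
C\w{s_1}^{B'}\w{\max s-s_1}^{B'}|\theta-\theta'|,\qquad B'=\max_{k\le K+1}B_k.
\]
Take the geometric mean of the two bounds with weights $1-\gamma$ and $\gamma$. Choose $\gamma\le\eta$ so small that $(1-\gamma)(\frac12+\eta)-\gamma B'>\frac12$; this choice does not depend on $p$. The two terms are then at most $C|\theta-\theta'|^\gamma$. In both cases they are at most $C\rho$.

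\emph{Step 5: conclusion.} Let $e_k=(g_k-\ell_k)\I\{s_1<\tau\}$. On $\{s_1<\tau\}$ we have $e_k=\mathcal Me_{k+1}-r_k$, and $e_{K+1}=g_{K+1}$. Thus
\[
[e_1]_{0,p}\le C\big\{[g_{K+1}]_{0,p}+H(\alpha,2p)\big\}\le C\{\Phi(\alpha)+\rho\}.\qedhere
\]
\end{proof}

\section{Equivalence and singularity of the observed laws}\label{sec:dich}

\subsection{Upper and lower bounds on a window}

\begin{lemma}\label{lem:window}
(i) For $p\ge2$ and either choice of $\rho$ in Proposition \ref{prop:key},
\[
\|R_T^{1/p}-1\|_p\le C(D_{a,T}+\rho).
\]
(ii) There are $a_0,c_0>0$ such that, whenever $a\ge a_0$ and $D_{a,T}\ge1$, some $A\in\F_{a,T}$ satisfies $P'(A)-P(A)\ge c_0$.
\end{lemma}

\begin{proof}
Take $M=1$.

(i) The left side is at most $2$, so we may assume $\delta=D_{a,T}+\rho\le1$. Proposition \ref{prop:key} and (\ref{eq:ell}) give $[g_1]_{0,2p}\le C\delta$. By (\ref{eq:LR}), $\|\log R_{T\wedge\tau}\|_p\le C\delta$, and hence $P(\tau\le T)\le C\delta^p$. On $\{\tau>T\}$ we have $|R_T^{1/p}-1|\le C|\log R_{T\wedge\tau}|$. On the complement, optional stopping gives
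\[
E\big[|R_T^{1/p}-1|^p;\tau\le T\big]\le E[R_T+1;\tau\le T]\le(e+1)P(\tau\le T).
\]

(ii) Let $v=E|R_T-1|$. Then $E|R_{T\wedge\tau}-1|\le v$, so $P(\tau\le T)\le2v$ and
\[
[g_1]_{0,2}^2=-2E\log R_{T\wedge\tau}\le2ev .
\]
Split $\ell$ at $\tau$, and use H\"older's inequality on $\{\tau\le T\}$. With $D=D_{a,T}$,
\[
D\le[g_1]_{0,2}+[e_1]_{0,2}+[\ell]_{0,4}P(\tau\le T)^{1/4}
\le C\big\{v^{1/2}+\w a^{-\alpha}D+\w a^{-\gamma}+Dv^{1/4}\big\}.
\]
Divide by $D\ge1$. For large $a$, this bounds $v$ below by a positive constant.
\end{proof}

\subsection{Construction of tests}

\begin{proposition}\label{prop:test}
Let $a=0$. For each $T$ there is $A\in\F_T$ such that $P(A)+P'(A^c)\le C\w{D_T}^{-q}$ for every $q$. Consequently $ER_T^{1/2}\le C\w{D_T}^{-q}$ for every $q$.
\end{proposition}

\begin{proof}
Let $z^2=\int_0^Tf_1^2$, and let $h(t,t')^2$ be the sum of the terms with $k\ge2$ in $D_{t,t'}^2$. Then $D_T^2=z^2+h(0,T)^2$. We give a test for each part, and use the one belonging to the larger part.

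\emph{The mean.} The statistic $U=\int_0^Tf_1(dY-\kappa_1dt)$ has mean $0$ under $P$ and mean $z^2$ under $P'$. Put $x_i=\int_{[i,i+1]\cap[0,T]}|f_1|$. For $j\ge2$, Lemma \ref{lem:decay} and the inequality $x_{i_1}\cdots x_{i_j}\le\sum_lx_{i_l}^j$ bound the $j$-th cumulant of $\int_0^Tf_1S\,dt$ by $C\sum_ix_i^j\le Cz^j$. The noise adds an independent $N(0,z^2)$ variable. So under both laws the central moment of $U$ of order $2q$ is at most $Cz^{2q}$. The test $\{U>z^2/2\}$ has both errors at most $Cz^{-2q}$.

\emph{The higher cumulants.} By Lemma \ref{lem:decay}, the points $s$ for which $[s_1,s_k]$ meets a given unit interval contribute at most a constant $C_1$ to $h^2$. Let $t_0=\lceil a_0\rceil$, and let $t_i$ be the first integer after $t_{i-1}$ with $h(t_{i-1},t_i)\ge1$. Then $h(t_{i-1},t_i)^2\le1+C_1$. If $n$ of these blocks are completed by time $T$, then $h(0,T)^2\le C(n+1)$.

Lemma \ref{lem:window}(ii) gives sets $A_i\in\F_{t_{i-1},t_i}$ with $P'(A_i)-P(A_i)\ge c_0$. Let $\chi_i$ be their indicators. We bound the joint cumulant of $\chi_{i_1},\ldots,\chi_{i_j}$, where $i_1\le\cdots\le i_j$, under either model.

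Suppose the largest gap is $G=i_{l+1}-i_l\ge2$. Take $S^*$ from (H2) at $t=t_{i_l}$, with $(S,S^*)$ independent of $W_Y$. Recompute the indicators after the gap from $Y^*=\int S^*+W_Y$. They are then independent of the indicators before the gap, and they use only increments after time $t+G-1$. Condition on $S$, $S^*$ and the noise up to $t$. By the Cameron--Martin formula and Pinsker's inequality, the replacement changes the joint law in total variation by at most
\[
E\Big(\int_{t+G-1}^\infty(S-S^*)^2du\Big)^{1/2}\le CG^{-q};
\]
see (\ref{eq:Lp}). The joint cumulant is therefore $O(G^{-q})$ for every $q$.

Summing over indices, every cumulant of $\sum_{i\le n}\chi_i$ is $O(n)$, so its central moment of order $2q$ is $O(n^q)$. The test $\{\sum\chi_i>\sum P(A_i)+c_0n/2\}$ thus has errors $O(n^{-q})$.

The last assertion follows from $ER_T^{1/2}\le P(A)^{1/2}+P'(A^c)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:dich}}

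By Lemma \ref{lem:decay}, condition (\ref{eq:crit}) is equivalent to $D_\infty<\infty$. If $D_\infty=\infty$, Proposition \ref{prop:test} gives singularity.

Suppose $D_\infty<\infty$. Lemma \ref{lem:window}(i) with $p=2$, on letting $T\to\infty$, gives
\begin{equation}\label{eq:tail}
\sup_{A\in\F_{a,\infty}}|P(A)-P'(A)|\le C(D_{a,\infty}+\w a^{-\gamma})\longrightarrow0\qquad(a\to\infty).
\end{equation}
Let $P'(\mathcal N)=0$. Write a path as $(y_1,y_2)$, where $y_1$ is its restriction to $[0,a]$ and $y_2$ consists of its later increments. Let $\mathcal N_a\in\F_{a,\infty}$ be the set of $y_2$ for which the section $\{y_1:(y_1,y_2)\in\mathcal N\}$ has positive Wiener measure.

Under either model, given the signal, $y_1$ is independent of $y_2$ and has a law equivalent to Wiener measure. Hence $P'(\mathcal N_a)=0$ and $P(\mathcal N)\le P(\mathcal N_a)$. By (\ref{eq:tail}), $P(\mathcal N)=0$. Exchanging the two models completes the proof. \qed

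\subsection{Sharpness}\label{sec:sharp}

\emph{Cumulants of every order are needed.} The following example adapts a device from multi-reference alignment \cite{BNR}. Let $Z$ be a stationary Brownian motion on the circle. For $k\ge3$ and $\theta\in[0,\pi]$, let
\[
S(t)=\w t^{-\alpha}\{\cos Z(t)+\cos((k-1)Z(t)+\theta)\}.
\]
Assumptions (H1) and (H2) hold. In a joint moment, only products of exponentials with total frequency zero contribute. So cumulants of order below $k$ are free of $\theta$. The part of $\kappa_k$ that depends on $\theta$ is $\cos\theta\prod_i\w{s_i}^{-\alpha}$ times a positive, exponentially decaying function of the lags. Thus distinct values of $\theta$ give singular laws if $\alpha\le1/(2k)$, and equivalent laws otherwise.

\emph{The polynomial rate cannot be weakened.} Let $\lambda\le1$ decrease to zero without being $O(t^{-\alpha})$ for any $\alpha>0$. Then $\sum_n\lambda(n)^{2k}=\infty$ for every $k$. For each $j$, choose two laws on $[-1,1]$ whose moments first differ at an order $k_j>j$. Put $S(t)=\lambda(n)Z_n$ on $[n,n+1)$, where the $Z_n$ are independent, and let the two models use the $j$-th pair of laws on the $j$-th block of integers.

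The expectation of the Hermite polynomial of degree $k_j$ shows that the squared Hellinger distance between the $n$-th increments of $Y$ is at least $c_j\lambda(n)^{2k_j}$, with $c_j>0$. For long enough blocks, Kakutani's theorem gives singularity. Yet each $f_k$ is bounded with bounded support, so (\ref{eq:crit}) holds.

\emph{Forgetting cannot be dropped.} Let $S(t)=\xi\w t^{-1/2}$, where $\xi$ is $N(0,1)$ in one model and $N(0,2)$ in the other. The laws of $\xi$ are equivalent, hence so are $P$ and $P'$. But $f_2\notin L^2$.

\section{Consistency of the $MLE$ and convergence of the posterior distribution}\label{sec:cons}

Assume (H1)--(H3). Lemma \ref{lem:window}(i) bounds $L_T(\theta)^{1/p}-L_T(\theta')^{1/p}$ in $L^p(\mathbb W)$. Equivalently, under $P_{\theta_0}$,
\begin{equation}\label{eq:incr}
\|R_T(\theta)^{1/p}-R_T(\theta')^{1/p}\|_p\le C\varrho_T(\theta,\theta'),\qquad \varrho_T(\theta,\theta')=D_T(\theta,\theta')+|\theta-\theta'|^\gamma .
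\end{equation}
For fixed $T$, the distance $D_T$ is Lipschitz by Lemma \ref{lem:lip}. Kolmogorov's criterion with $p>d/\gamma$ therefore gives a continuous version of the likelihood.

We now follow the method of Ibragimov and Has'minskii \cite{IH}, with polynomial tail bounds as in \cite{Yos}.

\begin{proposition}\label{prop:unif}
Suppose also that (H4) holds at $\theta_0$. For every $q>0$, all large $T$ and all $r\ge1$,
\[
P_{\theta_0}\big(R_T(\theta)\ge D_T(\theta,\theta_0)^{-q}\text{ for some $\theta$ with }D_T(\theta,\theta_0)\ge r\big)\le Cr^{-q}.
\]
\end{proposition}

\begin{proof}
By summing over dyadic shells, it suffices to show that
\[
P_{\theta_0}\Big(\sup_{\theta\in\Gamma}R_T(\theta)\ge(2r)^{-q}\Big)\le Cr^{-q},\qquad\Gamma=\{\theta:r\le D_T(\theta,\theta_0)\le2r\}.
\]
For $\epsilon\le1$, the set $\Gamma$ contains an $\epsilon$-net for $\varrho_T$ with at most $C(r/\epsilon)^{N'}$ points, where $N'=N+d/\gamma$. Take $p=2N'$, and chain along nets of mesh $\epsilon2^{-j}$. By (\ref{eq:incr}), the supremum of $R_T^{1/p}$ over $\Gamma$ exceeds its maximum over the first net by at most a variable $V$ with
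\[
\|V\|_p\le C\sum_{j\ge0}(r2^j/\epsilon)^{1/2}\epsilon2^{-j}\le C(r\epsilon)^{1/2}.
\]
Let $\epsilon=r^{-n}$. Apply Markov's inequality to $V^p$, and to $R_T^{1/2}$ at each point of the first net. By Proposition \ref{prop:test}, for every $q'$ the required probability is at most
\[
Cr^{q-(n-1)p/2}+Cr^{(n+1)N'+q/2-q'} .
\]
Choose first $n$ and then $q'$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Since $R_T(\hat\theta_T)\ge1$, Proposition \ref{prop:unif} gives
\begin{equation}\label{eq:mletail}
P_{\theta_0}\big(D_T(\hat\theta_T,\theta_0)\ge r\big)\le Cr^{-q},
\end{equation}
which proves the first assertion.

If $D_\infty(\theta,\theta')<\infty$, then $P_\theta$ and $P_{\theta'}$ are equivalent, so limits in probability under the two laws agree. Hence (a) implies (b). The same argument, with a prior on $\{\theta,\theta'\}$, shows that (d) implies (b).

Assume (b), and fix $r,\epsilon>0$. The open sets $\{\theta:D_T(\theta,\theta_0)>r\}$ increase with $T$ and cover the compact set $\{\theta:|g(\theta)-g(\theta_0)|\ge\epsilon\}$. So they contain it for large $T$, and (\ref{eq:mletail}) gives (c). Clearly (c) implies (a).

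Finally, (c) implies (d) by Doob's argument \cite{Doob}. Under the joint law of $(\theta,Y)$, condition (c) makes $g(\theta)$ almost surely equal to an $\F_\infty$-measurable variable. Martingale convergence then gives $E[\phi(g(\theta))\mid\F_T]\to\phi(g(\theta))$ almost surely, for all $\phi$ in a countable convergence determining class.
\end{proof}

\section{Asymptotic normality of the $MLE$ and of the posterior}\label{sec:normal}

We now prove Theorem \ref{th:normal}.

\subsection{Local asymptotic normality}

Take $a=0$, $\theta=\theta_0$ and $\theta'=\theta_u$ in Section \ref{sec:approx}, and write $f^u_k$, $\ell^u$ for the resulting quantities. The innovation $\nu$ does not depend on $u$. Since $\theta_u\to\theta_0$, Lemma \ref{lem:lip} shows that $f_k^u\to0$ uniformly on bounded sets. Together with Lemma \ref{lem:decay}, this yields
\begin{equation}\label{eq:small}
\Phi(\alpha)\to0,\qquad \sup_{s}|f^u_k(s)|\,\w{s_k-s_1}^{k+1}\to0\quad(2\le k\le K).
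\end{equation}
For the first limit, the region $s_1\ge T_0$ contributes at most $C\w{T_0}^{-\alpha}D_T(\theta_u,\theta_0)$, and the remaining part tends to zero by dominated convergence. For the second, the expression is uniformly small outside a large bounded set.

We claim that
\begin{equation}\label{eq:bracket}
\int_0^T\ell^u\ell^v\,dt\longrightarrow u^\top v\quad\text{in }L^2 .
\end{equation}
The expectation is $\sum_k\int_{\Sigma_k(0,T)}f_k^uf_k^v$, which tends to $u^\top v$ by (H5)(i) and polarization.

By the product formula for multiple Wiener integrals \cite[Section 1.1]{Nua}, the centred part is a finite linear combination of multiple integrals. Before symmetrization, their kernels are bounded in absolute value by
\[
(x,y)\mapsto\int_{[0,T]^l}|f_j^u(x,z)|\,|f_k^v(y,z)|\,dz,\qquad 1\le l\le\min(j,k),\quad l<\max(j,k).
\]
Suppose that $l<k$; the other case is symmetric. Both $y$ and $z$ then contain at least one variable. By (\ref{eq:small}), the integral of $|f_k^v(y,z)|$ over either group of variables tends to zero uniformly in the other. Schur's test bounds the $L^2$ norm of the displayed kernel by $o(1)\|f_j^u\|_{L^2([0,T]^j)}=o(1)$. This proves (\ref{eq:bracket}).

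Let $\xi_T$ have coordinates $\int_0^T\ell^{u}d\nu$, with $u$ running through the standard basis. By (\ref{eq:bracket}) and the central limit theorem for continuous martingales, $\xi_T\stackrel{\mathcal L}{\longrightarrow}N_d(0,I)$. By (\ref{eq:bracket}) and It\^o's isometry, $\int_0^T\ell^ud\nu-u^\top\xi_T\to0$ in $L^2$ for every $u$.

Put $J_t=\int_0^t\ell^ud\nu-\frac12\int_0^t(\ell^u)^2ds$. The variables $\sup_{t\le T}|J_t|$ are tight. For each $M$, Proposition \ref{prop:key} and (\ref{eq:small}) give
\[
\sup_{t\le T\wedge\tau}|\log R_t-J_t|\to0\quad\text{in probability}.
\]
Hence $\limsup_TP(\tau\le T)\le\limsup_TP(\sup_{t\le T}|J_t|\ge M-1)$, and the right side tends to zero as $M\to\infty$. Thus $\log R_T(\theta_u)=J_T+o_P(1)$, which proves (i).

\subsection{The $MLE$}

By (\ref{eq:incr}) and (H5)(ii), on each bounded set of $u,v$,
\[
\|R_T(\theta_u)^{1/p}-R_T(\theta_v)^{1/p}\|_p\le C|u-v|^\gamma.
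\]
Taking $p>d/\gamma$ gives tightness in the space of continuous functions. So for every $r$,
\begin{equation}\label{eq:locunif}
\sup_{|u|\le r}\big|R_T(\theta_u)-\exp(u^\top\xi_T-|u|^2/2)\big|\to0\quad\text{in probability}.
\end{equation}
By (\ref{eq:mletail}) and (H5)(ii), each moment of $\hat u_T=A_T^{-1}(\hat\theta_T-\theta_0)$ is bounded. The exponential in (\ref{eq:locunif}) equals $\exp(|\xi_T|^2/2-|u-\xi_T|^2/2)$. Since $\hat u_T$ and $\xi_T$ are tight and $\hat u_T$ maximizes $R_T(\theta_u)$, we get $\hat u_T-\xi_T\to0$ in probability. Uniform integrability gives convergence of the moments, which proves (ii).

\subsection{The posterior}

The posterior density of $u$ is proportional to $R_T(\theta_u)\pi(\theta_u)$, taken as zero outside $\Theta$. By (H5)(ii), $D_T(\theta_u,\theta_0)\ge c|u|^{1/N}-1$. Proposition \ref{prop:unif} with $q>Nd$ then shows that $\int_{|u|>r}R_T(\theta_u)\,du\to0$ in probability as $r\to\infty$, uniformly in large $T$. Since $\pi$ is bounded and continuous, (\ref{eq:locunif}) gives
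\[
\int\big|R_T(\theta_u)\pi(\theta_u)-\pi(\theta_0)\exp(u^\top\xi_T-|u|^2/2)\big|\,du\to0\quad\text{in probability}.
\]
Normalizing, and replacing $\xi_T$ by $\hat u_T$, proves (iii). \qed

\section{A latent Langevin equation with fading noise}\label{sec:lang}

Put $\eps(t)=\w t^{-\alpha}$ and $m=\lfloor1/(4\alpha)\rfloor$. For a fixed, non-random $X(0)$, consider
\[
dY=X\,dt+dW_Y,\qquad dX=-b(X)\,dt+\sigma\eps(t)\,dW_X .
\]
Call $(\sigma,b)$ \emph{admissible} if $\sigma>0$, $b(0)=0$, $\inf b'>0$, and $b$ is smooth with all derivatives of polynomial growth. In this section primes denote derivatives. Write
\[
b_n=\frac{b^{(n)}(0)}{n!},\qquad r_j(T)^2=\int_0^T\eps^{4j}dt,\qquad j(n)=\max\{1,\lceil n/2\rceil\}.
\]

\begin{theorem}\label{th:lang}
(i) If $m=0$, all admissible pairs give equivalent laws. If $m\ge1$, two admissible pairs give equivalent laws when they have the same $\sigma,b_1,\ldots,b_{2m}$, and singular laws otherwise.

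(ii) Let $m\ge1$ and $b(x)=\sum_{n=1}^{2m}b_nx^n+\psi(x)$, where $\psi$ is known and is $O(x^{2m+1})$ at zero. Let $\theta=(\sigma,b_1,\ldots,b_{2m})$ range over a compact convex set of admissible values with $\inf_{\theta,x}b'(x)>0$, and let $\theta_0$ be interior. Put $N_T=\operatorname{diag}(r_{j(n)}(T))_{0\le n\le2m}$. Then Theorem \ref{th:normal} applies, and
\[
N_T(\hat\theta_T-\theta_0)\stackrel{\mathcal L}{\longrightarrow}N_{2m+1}(0,\mathcal I^{-1}),
\]
with the positive definite matrix $\mathcal I$ given in (\ref{eq:info}).
\end{theorem}

Thus $b_{2j-1}$ and $b_{2j}$ are estimated at the rate $T^{1/2-2j\alpha}$, which becomes $\sqrt{\log T}$ at $\alpha=1/(4j)$. The diffusion parameter $\sigma$ has the same rate as $b_1$.

\begin{proof}
For processes, $O(\cdot)$ refers to every $L^p$ norm. We repeatedly use
\[
e^{-ct}+\int_0^te^{-c(t-u)}\eps(u)^ldu\le C\eps(t)^l.
\]

\emph{Step 1: the assumptions.} Since $xb(x)\ge cx^2$, It\^o's formula gives
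\[
\frac d{dt}EX^{2p}\le-2pc\,EX^{2p}+C\eps^2EX^{2p-2}.
\]
By induction, $X=O(\eps)$, which is (H1). Two solutions driven by the same noise after time $t$ approach each other at rate $e^{-c(s-t)}$, which gives (H2). Also $\frac d{dt}EX=-b_1EX+O(\eps^2)$, so $EX=O(\eps^2)$. If $m=0$, then $K=1$ and $\eps^2\in L^2$, and Theorem \ref{th:dich} settles this case.

From now on $\alpha\le1/4$, so that $K\ge2$ and $|\eps'|\le\eps^3$. The derivatives of $X$ with respect to $\sigma$, and with respect to $b$ in the direction $x^n$, are the solutions, started at zero, of
\[
dV_0=-b'(X)V_0\,dt+\eps\,dW_X,\qquad dV_n=-\{b'(X)V_n+X^n\}\,dt .
\]
As above, $V_0=O(\eps)$ and $V_n=O(\eps^n)$. In the setting of (ii), this gives (H3) with $G_\theta=1$. Under the synchronous coupling, the pair $(X,V_n)$ also forgets its past exponentially fast in every $L^p$.

\emph{Step 2: expansions.} Extend $W_X$ to negative times. Let $U$ be the stationary solution of $dU=-b_1U\,dt+\sigma\,dW_X$, whose variance is $\varsigma=\sigma^2/(2b_1)$. Put $\mathcal KZ(t)=-\int_{-\infty}^te^{-b_1(t-u)}Z(u)\,du$, and define the stationary processes
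\[
\tilde U=\mathcal K(b_2U^2),\qquad U_n=\mathcal K(U^n),\qquad \tilde U_n=\mathcal K(2b_2UU_n+nU^{n-1}\tilde U).
\]
Then
\begin{gather*}
X=\eps U+\eps^2\tilde U+O(\eps^3),\qquad \sigma V_0=\eps U+2\eps^2\tilde U+O(\eps^3),\\
V_n=\eps^nU_n+\eps^{n+1}\tilde U_n+O(\eps^{n+2})\qquad(n\ge1).
\end{gather*}
To see this, subtract first one term and then two terms of each expansion. By Taylor's formula, each remainder $Z$ solves $Z'=-b_1Z+O(\eps^l)$, where $l$ is the next order. Hence $Z=O(\eps^l)$.

\emph{Step 3: derivatives of the cumulants.} Regard $\kappa_k(s)$ as a function of $t=s_k$ and of the ordered lags $t-s_i$, set to zero if a lag exceeds $t$. Then $\kappa(t)=(\kappa_1,\ldots,\kappa_K)$ lies in a fixed Hilbert space $\mathcal H=\R\oplus L^2(0,\infty)\oplus\cdots$, and $D_T$ is the distance in $L^2([0,T];\mathcal H)$.

By multilinearity, the derivative $\partial_n\kappa_k$ in direction $n$ is a sum of cumulants with one entry $V_n$ and $k-1$ entries $X$. We claim that
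\begin{equation}\label{eq:G}
\partial_n\kappa(t)=\eps(t)^{2j(n)}\{\Psi_n+O(\eps(t)^{1/2})\}\quad\text{in }\mathcal H.
\end{equation}
Here $\Psi_n$ has only a mean component and a covariance component, the latter a function of the lag $v$:
\[
\Psi_n=\begin{cases}
\big(2E\tilde U/\sigma,\ 2\varsigma\sigma^{-1}e^{-b_1v}\big),&n=0,\\[2pt]
\big(E\tilde U_n,\ -n!!\,\varsigma^{(n+1)/2}(v+b_1^{-1})e^{-b_1v}\big),&n\text{ odd},\\[2pt]
\big(-(n-1)!!\,\varsigma^{n/2}b_1^{-1},\ 0\big),&n\ge2\text{ even}.
\end{cases}
\]
These leading terms follow from Step 2. For odd $n$ we use $EU_n=0$ and
\[
\operatorname{Cov}(U(x)^n,U(y))=n!!\,\varsigma^{(n+1)/2}e^{-b_1|x-y|}.
\]

With $v=t-s_1$, Step 2 bounds the pointwise error in (\ref{eq:G}) by $C\eps(t)^{2j(n)+1}\w v^C$. The coupling argument in the proof of Lemma \ref{lem:decay}, applied to $(X,V_n)$, also bounds it by $C\w v^{-q}$ for every $q$. A weighted geometric mean of these two bounds proves (\ref{eq:G}); the part of $\Psi_n$ with $v>t$ is exponentially small. All these bounds are uniform on a segment of admissible pairs, and on $\Theta$ in (ii). Each $\Psi_n$ is continuous in $(\sigma,b_1,b_2)$.

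\emph{Step 4: the distance.} The admissible pairs form a convex set. Join two of them by a segment, and let $\delta=(\delta_0,\ldots,\delta_{2m})$ be the increment of $(\sigma,b_1,\ldots,b_{2m})$. Integrating (\ref{eq:G}) along the segment shows that the increment of $\kappa(t)$ is
\begin{equation}\label{eq:inc}
\sum_{j=1}^m\eps^{2j}y_j+\sum_{n=0}^{2m}|\delta_n|\,o(\eps^{2j(n)})+O(\eps^{2m+2}),\qquad y_j=\sum_{n:\,j(n)=j}\delta_n\bar\Psi_n ,
\end{equation}
where the bar denotes the average over the segment.

The last term comes from the rest of the increment of $b$, which is a multiple of $x^{2m+1}$ plus a function that is $O(x^{2m+2})$ at zero. The first part is covered by (\ref{eq:G}). For the second, the derivative of $X$ is $O(\eps^{2m+2})$, and the bounds of Step 3 apply. This last term is square integrable, since $4(m+1)\alpha>1$, and it is absent in (ii).

Next, $\|y_j\|$ is comparable to $\sum_{j(n)=j}|\delta_n|$. For $j\ge2$, the covariance component of $y_j$ is $\delta_{2j-1}$ times an average of negative functions, so its norm is at least $c|\delta_{2j-1}|$. For $j=1$, it is the increment of $\varsigma e^{-b_1v}$. This function is an injective immersion of $(\sigma,b_1)$ into $L^2$, so the increment has norm at least $c(|\delta_0|+|\delta_1|)$. In both cases the mean component then controls $\delta_{2j}$, whose coefficient is bounded away from zero.

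The Gram matrix of the functions $\eps^{2j}/r_j(T)$, $j\le m$, in $L^2[0,T]$ converges to the matrix $\Gamma$ with
\[
\Gamma_{jj}=1,\qquad \Gamma_{ij}=\frac{\sqrt{(1-4i\alpha)(1-4j\alpha)}}{1-2(i+j)\alpha}\quad(i\ne j).
\]
This limit is positive definite. Indeed, the indices with $4j\alpha<1$ give the Gram matrix of the normalized powers $x^{-2j\alpha}$ in $L^2[0,1]$, and an index with $4j\alpha=1$ has zero off-diagonal entries.

Since every $r_j(T)$, $j\le m$, tends to infinity, the second sum in (\ref{eq:inc}) has norm $o(|N_T\delta|)$. So for large $T$,
\[
c|N_T\delta|-C_2\le D_T\le C|N_T\delta|+C_2,
\]
with $C_2=0$ in the setting of (ii). Theorem \ref{th:dich} now gives (i).

For (ii), define
\begin{equation}\label{eq:info}
\mathcal I_{nl}=\Gamma_{j(n)j(l)}\,(\Psi_n,\Psi_l)_{\mathcal H}\big|_{\theta=\theta_0},\qquad0\le n,l\le2m.
\end{equation}
By (\ref{eq:inc}) and the continuity of $\Psi_n$,
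\[
D_T(\theta_0+N_T^{-1}u,\theta_0+N_T^{-1}v)^2\to(u-v)^\top\mathcal I(u-v).
\]
The two-sided bound on $D_T$ shows that $\mathcal I$ is positive definite and that (H5) holds with $A_T=N_T^{-1}\mathcal I^{-1/2}$.
\end{proof}

\section{Random effects models based on state space $SDE$s}\label{sec:re}

Let $\theta_1,\ldots,\theta_n$ be independent, with density $\mu_\zeta$ with respect to a finite measure on $\Theta$. Given these effects, we observe independent paths $Y_i$ with laws $P_{\theta_i}$ on $[0,T]$. The aim is to estimate $\zeta$, whose true value is $\zeta_0$. Models with genuinely random effects are named as an open case in \cite{MB}; see \cite{DS} for their use in pharmacokinetics.

\begin{itemize}
\item[(H6)] $\zeta$ ranges over a compact convex set $\mathcal Z$ with $\zeta_0$ in its interior, and distinct values give distinct laws of $\theta$. The function $\log\mu_\zeta(\theta)$ and its first two derivatives in $\zeta$ are jointly continuous, and the Fisher information $\mathcal J$ of $\mu_\zeta$ at $\zeta_0$ is invertible. Moreover, $\mu_\zeta(\theta)=\mu_\zeta(\theta')$ whenever $D_\infty(\theta,\theta')<\infty$.
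\end{itemize}
The last requirement holds automatically in Theorem \ref{th:lang}(ii).

\begin{theorem}
Assume (H1)--(H4) and (H6), and let $n,T\to\infty$ at arbitrary relative rates. The marginal $MLE$ satisfies
\[
\sqrt n(\hat\zeta-\zeta_0)=\mathcal J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\nabla_\zeta\log\mu_{\zeta_0}(\theta_i)+o_P(1)\stackrel{\mathcal L}{\longrightarrow}N(0,\mathcal J^{-1}).
\]
For a continuous prior density, positive at $\zeta_0$, the posterior law of $\sqrt n(\zeta-\hat\zeta)$ converges to $N(0,\mathcal J^{-1})$ in total variation, in probability.
\end{theorem}

\begin{proof}
The marginal log likelihood ratio of one individual is
\[
l_T(\zeta)=\log E_{\zeta_0}[\mu_\zeta(\theta)/\mu_{\zeta_0}(\theta)\mid\F_T].
\]
As a function of $\zeta$, the ratio inside is a bounded random element of $C^2(\mathcal Z)$ and is bounded away from zero. By Theorem \ref{th:cons}, it is almost surely equal to an $\F_\infty$-measurable element. Martingale convergence in this separable Banach space gives $l_T\to l=\log(\mu_\cdot(\theta)/\mu_{\zeta_0}(\theta))$ in $L^2$, for the $C^2$ norm.

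By the law of large numbers, $n^{-1}\sum_il_{T,i}\to El$ in $C^2(\mathcal Z)$, in probability. The limit has its unique maximum at $\zeta_0$, with Hessian $-\mathcal J$. The vectors $\nabla(l_{T,i}-l_i)(\zeta_0)$ are independent and centred, and their variance tends to zero, so their sum is $o_P(\sqrt n)$. Taylor's formula gives the expansion of $\hat\zeta$.

With probability tending to one, we also have $\sum_i\{l_{T,i}(\zeta)-l_{T,i}(\hat\zeta)\}\le-cn|\zeta-\hat\zeta|^2$ on all of $\mathcal Z$. The posterior limit follows from this bound and the local quadratic expansion.
\end{proof}

\section{Summary and discussion}\label{sec:disc}

For a polynomially fading signal that forgets its past, the distance (\ref{eq:D}) decides which features of the model can be learned, and at what rate. This distance is computed from the signal alone. In the examples the Kullback--Leibler divergence per unit time is zero, so arguments based on a divergence rate, such as the one used in \cite{MB}, cannot separate the parameters.

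Equally spaced discrete data $Y_j=S_j+\epsilon_j$, with independent standard normal errors, are a special case. Put $S(t)=S_{\lfloor t\rfloor}$. The unit increments of $Y$ are then sufficient and have the required law. So Theorems \ref{th:dich}--\ref{th:normal} apply along integer $T$, with the integrals in (\ref{eq:D}) becoming sums.

Our assumptions do not contain those of \cite{MB}, and no result of that paper is used in the proofs. Their observation equation allows general dependence of the drift on $Y$, and of the diffusion coefficient on $X$. We treat neither. Assumption (H2) also excludes a random amplitude that is never forgotten, for which Section \ref{sec:sharp} shows that the criterion can fail. Finally, consistency of the $MLE$ is proved here in probability, and we do not claim almost sure convergence.

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
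\renewcommand\thesection{S-\arabic{section}}

\section{Proof of Lemma \ref{lem:decay}}

Cumulants of order at least two are unchanged by deterministic shifts, so we may centre $S$. The moment--cumulant formula, with the H\"older and conditional Jensen inequalities, gives $\|c_t(s)\|_p\le C\w{s_1}^{-k\alpha}$.

Interpolating between (H2) and the moment bounds in (H1) shows that, for all $p,q$, the coupling at time $t'$ satisfies
\begin{equation}\label{eq:Lp}
\|S(u)-S^*(u)\|_p\le C\w{u-t'}^{-q},\qquad u\ge t'.
\end{equation}
Choose $j$ with $s_{j+1}-s_j\ge(s_k-s_1)/k$. Use the coupling at $t'=s_j$, with $(S,S^*)$ independent of $W_Y$. Then $S^*$ is independent of $\F_{a,t}\vee\sigma(S(s_1),\ldots,S(s_j))$. Hence the conditional cumulant of
\[
S(s_1),\ldots,S(s_j),S^*(s_{j+1}),\ldots,S^*(s_k)
\]
vanishes. By multilinearity and (\ref{eq:Lp}), $\|c_t(s)\|_p\le C\w{s_k-s_1}^{-q}$ for every $q$. The geometric mean of the two bounds, with weight $\alpha_1/\alpha<1$ on the first, proves the estimate. Square integrability for $k>K$ follows from $k\alpha_1>1/2$. \qed

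\section{Proof of Lemma \ref{lem:eq}}

Work in the commutative algebra generated by $z_1,\ldots,z_k$ with $z_i^2=0$, and write $z_A=\prod_{i\in A}z_i$. Let $F=\prod_i(1+z_iS(s_i))$ and $Z_t=E[F\mid\F_{a,t}]$. Since $Z_t-1$ is nilpotent, $\log Z_t$ is a polynomial in $Z_t$. By the definition of cumulants,
\[
\log Z_t=\sum_{A\ne\emptyset}z_Ac_t(s_A).
\]
Adjoining one more generator for $S(t)$ and comparing its coefficients gives
\[
E[FS(t)\mid\F_{a,t}]=Z_t(m_t+U_t),\qquad U_t=\sum_{A\ne\emptyset}z_Ac_t(t,s_A).
\]
By (\ref{eq:FKK}), $dZ_t=Z_tU_t\,d\nu_t$. It\^o's formula gives $d\log Z_t=U_t\,d\nu_t-\frac12U_t^2dt$. The coefficient of $z_{[k]}$ is the stated equation. \qed

\section{Proof of Lemma \ref{lem:lip}}

Use (H3) with $T=s_k$, and index all quantities by $v\in[0,1]$ along the segment from $\theta$ to $\theta'$. A dot denotes differentiation in $v$. Below, $\delta$ stands for bounds of the form $C\w T^{B_k}|\theta-\theta'|$, where $B_k$ may increase from line to line but depends only on $k$ and $B$.

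Under $Q\otimes\mathbb W$, put
\[
\Lambda_v=G_v\exp\Big(\int_0^tS_v\,dY-\frac12\int_0^tS_v^2du\Big),\qquad L_v=\int\Lambda_v\,dQ .
\]
Then $L_v$ is the likelihood on $\F_t$. Let $E_v$ denote expectation under $\Lambda_v(Q\otimes\mathbb W)$. Under this law, $W=Y-\int S_v$ is a Wiener process on $[0,t]$, independent of the coordinate in $\Omega$.

By the stochastic Fubini theorem, $\log\Lambda_v$ has a version absolutely continuous in $v$, with derivative
\[
U_v=\dot G_v/G_v+\int_0^t\dot S_v\,dW .
\]
By (H3), $(E_v|U_v|^p)^{1/p}\le\delta$ for every $p$.

Let $F_v$ be a product of some of the $S_v(s_i)$, possibly the empty product. The derivative $(\dot F_v+F_vU_v)\Lambda_v$ of $F_v\Lambda_v$ is integrable for $dv\otimes Q\otimes\mathbb W$. By Fubini's theorem, $\int F_v\Lambda_v\,dQ$ is absolutely continuous in $v$ for almost every path. Therefore $\dot L_v=L_vE_v[U_v\mid\F_t]$, and
\[
\frac d{dv}E_v[F_v\mid\F_t]=E_v[\dot F_v\mid\F_t]+\operatorname{Cov}_v(F_v,U_v\mid\F_t).
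\]

Let $h_v$ be either the conditional cumulant $c_t(s)$ at parameter $v$ or the constant $1$. It is a polynomial in such conditional moments, and
\[
\frac d{dv}\big(h_vL_v^{1/p}\big)=\Big(\dot h_v+\frac1ph_vE_v[U_v\mid\F_t]\Big)L_v^{1/p}.
\]
The $L^p(\mathbb W)$ norm of the right side equals the $L^p$ norm of the bracket under $E_v$, which is at most $\delta$. Integrating over $v$, we obtain, under $P_\theta$ and for every $p$,
\[
\|c_t'(s)R_t^{1/p}-c_t(s)\|_p\le\delta,\qquad\|R_t^{1/p}-1\|_p\le\delta .
\]
Now write
\[
(c'-c)R_t^{1/p}=(c'R_t^{1/p}-c)-c\,(R_t^{1/p}-1).
\]
On $\{|\log R_t|\le M\}$, the factor $R_t^{1/p}$ is bounded below, and $|R_t^{1/p}-1|\le C|R_t^{1/(2p)}-1|$. Since $\|c_t(s)\|_{2p}\le C\w T^{kB}$, H\"older's inequality gives the first assertion. The second is the case $t=0$. \qed

\begin{thebibliography}{99}\small
\bibitem{ABBE} Abraham, K., Balanov, A., Bendory, T. and Esteve-Yag\"ue, C. (2025). Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775.
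\bibitem{AR} Avraham-Re'em, N. (2021). Equivalence-singularity dichotomy in Markov measures. arXiv:2103.08383.
\bibitem{BBE1} Balanov, A., Bendory, T. and Edidin, D. (2026). The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.
\bibitem{BBE2} Balanov, A., Bendory, T. and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.
\bibitem{BNR} Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2019). Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2.
\bibitem{BRR} Bickel, P. J., Ritov, Y. and Ryd\'en, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 26.
\bibitem{Cheng} Cheng, Y. (2026). Filter stability and local asymptotic normality for hidden switching diffusions. arXiv:2612.21780.
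\bibitem{Chig} Chigansky, P. (2009). Maximum likelihood estimator for hidden Markov models in continuous time. \emph{Stat. Inference Stoch. Process.} 12.
\bibitem{DS} Donnet, S. and Samson, A. (2013). A review on estimation of stochastic differential equations for pharmacokinetic/pharmacodynamic models. \emph{Adv. Drug Deliv. Rev.} 65.
\bibitem{Doob} Doob, J. L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}. CNRS, Paris.
\bibitem{EN} Ekren, I. and Nadtochiy, S. (2024). Consistency of MLE in partially observed diffusion models on a torus. Preprint.
\bibitem{Eldan} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.
\bibitem{Fel} Feldman, J. (1958). Equivalence and perpendicularity of Gaussian processes. \emph{Pacific J. Math.} 8.
\bibitem{GG} Gaudlitz, S. and G\"okalp, H. M. (2026). Parameter estimation in a fully coupled partially observed Ornstein--Uhlenbeck process. arXiv:2606.30443.
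\bibitem{Haj} H\'ajek, J. (1958). On a property of normal distributions of any stochastic process. \emph{Czechoslovak Math. J.} 8.
\bibitem{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem{KLS} Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1977). On the question of absolute continuity and singularity of probability measures. \emph{Math. USSR-Sb.} 33, 203--221.
\bibitem{Kak} Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49.
\bibitem{KB} Katsevich, A. and Bandeira, A. S. (2023). Likelihood maximization and moment matching in low SNR Gaussian mixture models. \emph{Comm. Pure Appl. Math.} 76.
\bibitem{Kut} Kutoyants, Yu. A. (2004). \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer.
\bibitem{LS} Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.
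\bibitem{MB} Maitra, T. and Bhattacharya, S. (2020). On classical and Bayesian asymptotics in state space stochastic differential equations. \emph{Braz. J. Probab. Stat.} 34, 629--657. arXiv:1507.06128.
\bibitem{NY} Nadtochiy, S. and Yin, Y. (2022). Consistency of MLE for partially observed diffusions, with application in market microstructure modeling. Preprint.
\bibitem{Nua} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem{Shepp} Shepp, L. A. (1966). Radon--Nikodym derivatives of Gaussian measures. \emph{Ann. Math. Statist.} 37.
\bibitem{Yos} Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63.
\end{thebibliography}
\end{document}
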